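# Unequal Exponents in the Lipschitz-Type Condition and the Oracle Complexity of Monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone bifunctions on bounded closed convex sets that are convex and lower semicontinuous in the second variable and satisfy a Lipschitz-type condition with two arbitrary exponents $p,q>0$. Such a condition implies a symmetric one with an explicit exponent $r$, and $r>\min\{p,q\}$ when $p,q$ are distinct and exceed one. We then bound the dimension-free number of oracle calls needed to reach Minty gap $\varepsilon$, where a call at $x$ returns the whole function $g(x,\cdot)$. If $1/p+1/q\ge1$, this number has exact order $\varepsilon^{-2/r}$, and the extragradient method is optimal. If $1/p+1/q<1$, the problem is necessarily a convex minimization problem, and the number has order $\varepsilon^{-2/(3r-2)}$ up to a factor $\log\log(1/\varepsilon)$. The lower bounds cover randomized methods. When the assumptions with $(p,q)=(1,2)$ hold on the whole space, equilibrium problems can require order $\varepsilon^{-2}$ calls, whereas order $\varepsilon^{-4/3}$ suffices for mixed variational inequalities.

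**2020 Mathematics Subject Classifications:** 65K15, 47J25, 90C33, 90C60

**Key Words and Phrases:** Equilibrium problem, Lipschitz-type condition, extragradient method, oracle complexity, lower bound.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem (EP) for a bifunction $g:C\times C\to\mathbb R$ is to
$$\text{find } x^*\in C \text{ such that } g(x^*,y)\ge0\quad\forall y\in C. \tag{1}$$
Extragradient methods for (1) are analyzed through the *defect*
$$D(x,y,z)=g(x,z)-g(x,y)-g(y,z).$$
We say that $g$ is of *type $(p,q)$* if
$$D(x,y,z)\le \ell_1\|x-y\|^p+\ell_2\|y-z\|^q\quad\forall x,y,z\in C. \tag{2}$$
Type $(2,2)$ is the condition of Mastroeni [2], which underlies the method of Tran et al. [3] and its many variants. In the paper of Ofem et al. [1, inequality (9)], the condition is printed with $p=1$ and $q=2$. This is presumably a misprint, because Lemma 3 there uses two squares. It nevertheless raises a question: *what does each exponent contribute, and how hard is an EP of type $(p,q)$?*

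For monotone variational inequalities with a Hölder continuous operator of order $\nu$, Nemirovski [4] obtained the rate $N^{-(1+\nu)/2}$; see [5] for recent adaptive methods in the Hölder setting. Stonyakin et al. [6] treated monotone bifunctions satisfying Mastroeni's condition up to an additive error. Applied directly to (2) on a bounded set, their approach gives complexity $O(\varepsilon^{-2/\min\{p,q,2\}})$, in which the larger exponent plays no role.

The lower bounds of [7, 8] concern oracles that return operator values. A method for EP has more information, because it solves subproblems involving the whole *section* $g(x,\cdot)$.

We answer the question for monotone bifunctions with convex lower semicontinuous sections on bounded sets. Put $p_-=\min\{p,q\}$, $p_+=\max\{p,q\}$ and
$$r=\begin{cases}p_-, & p_-\le1,\\ 1+p_+\left(1-\dfrac1{p_-}\right), & p_->1.\end{cases} \tag{3}$$
Then $r\le2$ exactly when $1/p+1/q\ge1$. We show that type $(p,q)$ implies type $(r,r)$. The optimal dimension-free rate for the Minty gap after $N$ section calls is $N^{-r/2}$ if $r\le 2$. If $r>2$, it is $N^{-(3r-2)/2}$, up to a $\log\log$ factor in the number of calls. Thus the rate exponent jumps from $1$ to above $2$ across the curve of conjugate exponents. For example, type $(3/2,4)$ has complexity about $\varepsilon^{-2/5}$, while the direct application of [6] gives $\varepsilon^{-4/3}$.

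The main construction is a monotone bifunction, built from running maxima, that gives the lower bound for all $r\le2$ at once. The exponent $(3r-2)/2$ is familiar from high-order minimization of smooth functions [9–11]. Here neither differentiability nor a potential is assumed.

Section 2 fixes the oracle model, and Section 3 proves the main results. Section 4 compares them with variational inequalities. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

Write $t_+=\max\{t,0\}$ for a real variable $t$, and $p'=p/(p-1)$ for $p>1$. For three points $x,y,z$, we put
$$a=\|x-y\|,\qquad b=\|y-z\|,\qquad d=\operatorname{diam}\{x,y,z\}.$$

**Definition 1.** The bifunction $g$ is *monotone* if $g(x,y)+g(y,x)\le0$ for all $x,y\in C$. It is *pseudomonotone* if $g(x,y)\ge0$ implies $g(y,x)\le0$.

Suppose $g(y,y)=0$ and $g(y,\cdot)$ is convex for each $y$. We measure accuracy by the *Minty gap*
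$$\operatorname{gap}(x)=\sup_{y\in C}g'(y;x-y),\qquad g'(y;x-y)=\lim_{t\downarrow0}\frac{g(y,y+t(x-y))}{t}.$$
Convexity gives $0\le\operatorname{gap}(x)\le\sup_{y\in C}g(y,x)$.

**Definition 2.** A *method with $N$ calls* knows $C,p,q$. It chooses $N$ points of $C$ adaptively, possibly at random, and receives the section of $g$ at each of them. It then outputs a point of $C$. All other computation is free.

**Lemma 1.** *Let $F$ be finite, lower semicontinuous and $1$-strongly convex on a nonempty closed convex set. Then $F$ has a unique minimizer $u$, and $F(v)\ge F(u)+\frac12\|v-u\|^2$ on that set.*

Lemma 1 is standard. The next lemma is the random-direction argument of [12, 13], stated for sections.

**Lemma 2.** *Let $1\le N<n$, $\sigma,\varrho>0$, $m\ge4n^2\varrho^2/\sigma^2$ and $H=(\mathbb R^m)^n$. For unit vectors $e_1,\dots,e_n\in\mathbb R^m$ and $x=(x^1,\dots,x^n)$, put $t_i(x)=\langle e_i,x^i\rangle$. Let $g_e$ be a family of bifunctions. Suppose that for each $0\le k<N$ there is a bifunction $g_e^{(k)}$, depending only on $e_1,\dots,e_{k+1}$, such that*
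$$g_e(x,\cdot)=g_e^{(k)}(x,\cdot)\quad\text{whenever } |t_i(x)|\le\sigma\text{ for all } i>k. \tag{4}$$
*Consider a method with $N$ calls whose queries and output have norm at most $\varrho$. Then there is an $e$ for which, with probability at least $3/4$, the output $\hat x$ satisfies $|t_i(\hat x)|\le\sigma$ for all $i>N$.*

*Proof.* Draw the $e_i$ independently and uniformly. Run the method with its $j$th call answered from $g_e^{(j-1)}$. Let $x_1,\dots,x_N$ be the queries and $x_{N+1}$ the output.

For $i\ge j$, the point $x_j$ is independent of $e_i$, so $\mathbb E\,t_i(x_j)^2\le\varrho^2/m$. By Chebyshev's inequality and a union bound, with probability at least $3/4$ we have $|t_i(x_j)|\le\sigma$ for all $i\ge j$. On this event, (4) and induction show that the run coincides with the run on $g_e$. Averaging over $e$ gives the assertion. ∎

## 3. Main Results

Rescaling the variable and $g$ reduces arbitrary bounded sets and constants in (2) to the following situation.

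**Assumption 1.** *The set $C$ is nonempty, closed and convex, with diameter at most $1$, and:*

*(i) $g(x,x)=0$, and $g(x,\cdot)$ is convex and lower semicontinuous on $C$, for each $x\in C$;*

*(ii) $g$ is monotone on $C$;*

*(iii) $D(x,y,z)\le\|x-y\|^p+\|y-z\|^q$ on $C$, where $p,q>0$.*

For $r\le2$, we use the method of [3] with averaging.

**Algorithm 1.** *Extragradient method.*

**Step 0:** Choose $K\ge1$, $L>0$ and $s_1\in C$. Put $\delta=K^{-(2-r)/2}/(4L)$.

**Step 1:** For $k=1,\dots,K$, compute
$$y_k=\operatorname*{argmin}_{u\in C}\{\delta g(s_k,u)+\tfrac12\|u-s_k\|^2\},\qquad s_{k+1}=\operatorname*{argmin}_{u\in C}\{\delta g(y_k,u)+\tfrac12\|u-s_k\|^2\}.$$

**Step 2:** Output $\bar y=K^{-1}\sum_{k=1}^K y_k$.

For $r>2$, we combine the contracting proximal scheme of [14] with ball steps as in [15, 16]. The idea of fixing the weights beforehand and bounding only the total inner work is taken from [17].

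**Algorithm 2.** *Accelerated method.*

**Step 0:** Choose $K\ge2$ and $x_0=v_0\in C$. Put
$$\rho=K^{-1/2},\qquad A_k=2^{-r-8}r^{-r}K^{(r-2)/2}k^r.$$
Let $J$ be the least positive integer with $(r/2)^{J-1}\ge\log_2K$. Set $k=1$.

**Step 1:** Put $\theta_k=1-A_{k-1}/A_k$, $X_k(v)=(1-\theta_k)x_{k-1}+\theta_kv$ and $u_0=v_{k-1}$.

**Step 2:** Compute
$$u_{j+1}=\operatorname*{argmin}_{v\in C,\ \|v-u_j\|\le\rho}\{A_k\,g(X_k(u_j),X_k(v))+\tfrac12\|v-v_{k-1}\|^2\}$$
until a step has length less than $\rho$. Then make $J+1$ further steps.

**Step 3:** Let $v_k$ be the last point computed, and put $x_k=X_k(v_k)$. If $k=K$, output $x_K$. Otherwise increase $k$ by one and return to Step 1.

**Lemma 3** (self-improvement). *Under Assumption 1, $|D(x,y,z)|\le8d^r$ for all $x,y,z\in C$.*

*Proof.* We do not use convexity of the sections. The bifunction $(x,y)\mapsto g(y,x)$ is monotone and has defect $D(z,y,x)$, so it is of type $(q,p)$. We may therefore assume $p\le q$, and also $d>0$.

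If $p\le1$, then $D\le2d^p=2d^r$. Let $p>1$. Divide $[x,y]$ into $n$ equal parts by points $x_0=x,\dots,x_n=y$, and put $E=(d/n)^p+d^q$. Summing (iii) over the triples $(x_i,x_{i+1},z)$, and then over the triples $(x_{i+1},x_i,y)$, gives
$$g(x,z)-g(y,z)\le\sum_i g(x_i,x_{i+1})+nE,\qquad -g(x,y)\le\sum_i g(x_{i+1},x_i)+nE.$$
Adding these inequalities and using monotonicity, we obtain $D(x,y,z)\le2nE$.

Take $n=\lceil d^{1-q/p}\rceil$. Since $d\le1$, we have $n\le2d^{1-q/p}$ and $E\le2d^q$. Hence $D\le8d^r$.

Finally, monotonicity gives $-D(x,y,z)\le D(y,x,z)$, which proves the two-sided bound. ∎

In particular, type $(p,p')$ implies Mastroeni's condition on $C$. Beyond conjugate exponents there is a potential. The proof below begins with the sewing argument of [18].

**Lemma 4.** *Let Assumption 1 hold with $r>2$. There is a convex lower semicontinuous function $\phi:C\to\mathbb R$ such that*
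$$|g(x,y)-\phi(y)+\phi(x)|\le16\|x-y\|^r\quad\forall x,y\in C. \tag{5}$$
*The solutions of (1) are the minimizers of $\phi$, and $\operatorname{gap}(x)\le\phi(x)-\min_C\phi$.*

*Proof.* Let $I_k(x,y)$ be the sum of $g$ over the $2^k$ consecutive equal pieces of $[x,y]$. By Lemma 3,
$$|I_{k+1}(x,y)-I_k(x,y)|\le8\cdot2^{k(1-r)}\|x-y\|^r.$$
Thus $I_k$ converges to a function $I$ with $|I(x,y)-g(x,y)|\le16\|x-y\|^r$, and $I$ is additive under bisection of a segment. Since $g(x,y)+g(y,x)=-D(x,y,x)$, Lemma 3 also gives $I(x,y)=-I(y,x)$.

The circulation $I(x,y)+I(y,z)+I(z,x)$ has absolute value at most $56d^r$. It is the sum of the circulations around the four half-size triangles determined by the midpoints. Repeating this subdivision bounds it by $56\cdot4^k(2^{-k}d)^r$, which tends to zero. Fix $o\in C$ and put $\phi=I(o,\cdot)$. Then $I(x,y)=\phi(y)-\phi(x)$, which proves (5).

By (5) and (i), the function $\phi$ is lower semicontinuous and is continuous on segments. Moreover,
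$$\phi(w+u)+\phi(w-u)-2\phi(w)\ge-32\|u\|^r\quad\text{whenever } w\pm u\in C.$$
Parametrize a segment by $t$ and let $\eta>0$. Since $r>2$, the sum of $\phi$, $\eta t^2$ and any affine function has no interior local maximum. Hence $\phi+\eta t^2$ lies below its chords. Letting $\eta\to0$ shows that $\phi$ is convex.

Finally, (5) shows that $\phi$ and $g(y,\cdot)$ have the same directional derivatives at $y$. The last two assertions follow by convexity. ∎

**Theorem 1** (upper bounds). *Let Assumption 1 hold.*

*(a) If $r\le2$, Algorithm 1 with $L=8$ makes $2K$ calls, and*
$$\operatorname{gap}(\bar y)\le\sup_{u\in C}g(u,\bar y)\le24K^{-r/2}.$$

*(b) If $r>2$, Algorithm 2 makes at most $K(J+15)$ calls, and*
$$\operatorname{gap}(x_K)\le\phi(x_K)-\min_C\phi\le2^{r+10}r^rK^{-(3r-2)/2}.$$

*Proof.* (a) We follow the argument of [4, 6], using only (i), (ii) and a bound $D\le Ld^r$. Apply Lemma 1 to the first subproblem at $s_{k+1}$ and to the second at $u\in C$. Adding gives
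$$-2\delta g(y_k,u)\le\|s_k-u\|^2-\|s_{k+1}-u\|^2+2\delta D-a^2-b^2,$$
where $D,a,b,d$ refer to the triple $(s_k,y_k,s_{k+1})$. Since $a^2+b^2\ge d^2/2$ and $r\le2$,
$$2\delta D-a^2-b^2\le\tfrac12\big(K^{-(2-r)/2}d^r-d^2\big)\le\frac1{2K}.$$
Summation, convexity and monotonicity yield
$$g(u,\bar y)\le-\frac1K\sum_{k=1}^Kg(y_k,u)\le\frac3{4\delta K}=3LK^{-r/2}. \tag{6}$$
Lemma 3 allows $L=8$.

(b) Fix $k$, and put
$$\Phi(v)=A_k\phi(X_k(v))+\tfrac12\|v-v_{k-1}\|^2.$$
Let $v^*$ minimize $\Phi$ on $C$, and write $d_j=\|u_j-v^*\|$. Let $\Psi_j$ be the objective in Step 2 plus the constant $A_k\phi(X_k(u_j))$. Since $\theta_k\le r/k$, estimate (5) gives
$$|\Psi_j(v)-\Phi(v)|\le\kappa\rho^{2-r}\|v-u_j\|^r,\qquad\kappa=2^{-r-4}. \tag{7}$$
Note that $\kappa(1+2^r)\le1/8$.

**Claim 1:** *If $d_{j+1}\ge\rho$, then $\|u_{j+1}-u_j\|=\rho$ and $d_{j+1}^2\le d_j^2-\rho^2$.*

Let $w\in[u_{j+1},v^*]$ lie at distance $\rho$ from $u_{j+1}$. Convexity and Lemma 1 give
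$$\Phi(w)\le\Phi(u_{j+1})-\frac{\rho}{d_{j+1}}\cdot\frac{d_{j+1}^2}{2}\le\Phi(u_{j+1})-\frac{\rho^2}2.$$
The errors in (7) at $w$ and $u_{j+1}$ total at most $\rho^2/8$. Therefore $\Psi_j<\Psi_j(u_{j+1})$ at $w$, and by convexity on all of $(u_{j+1},w]$. This segment must lie outside the ball of Step 2. It follows that $\|u_{j+1}-u_j\|=\rho$ and $\langle u_{j+1}-u_j,v^*-u_{j+1}\rangle\ge0$, which proves the claim.

**Claim 2:** *If $d_j\le\rho$, then*
$$\tfrac12d_{j+1}^2\le\Phi(u_{j+1})-\Phi(v^*)\le\tfrac18\rho^2(d_j/\rho)^r. \tag{8}$$

Now $v^*$ is feasible in Step 2. By Lemma 1 and (7),
$$\tfrac12d_{j+1}^2\le\Phi(u_{j+1})-\Phi(v^*)\le\kappa\rho^{2-r}\big(d_j^r+\|u_{j+1}-u_j\|^r\big).$$
The right side is at most $\kappa\big(d_j^2+(d_j+d_{j+1})^2\big)$. Since $5\kappa<1/2$, this forces $d_{j+1}\le d_j$. Hence $\|u_{j+1}-u_j\|\le2d_j$, and (8) follows.

**Claim 3:** *Step 2 makes at most $Kd_0^2+J+4$ calls, and*
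$$\Phi(v_k)-\Phi(v^*)\le\frac1{2K^2},\qquad\|v_k-v^*\|\le\frac1K. \tag{9}$$

By Claim 1, at most $Kd_0^2$ steps end at distance at least $\rho$ from $v^*$. Once $d_j\le\rho$, Claim 2 gives
$$d_{j+1}/\rho\le\tfrac12(d_j/\rho)^{r/2}.$$
So a step shorter than $\rho$ occurs within $Kd_0^2+3$ steps. By Claim 1, it ends within distance $\rho$ of $v^*$. After $J$ more steps, the distance is at most $\rho\,2^{-(r/2)^{J-1}}\le\rho/K$. One more application of (8) gives (9).

To finish, let $x^*$ minimize $\phi$, and put
$$E_k=A_k(\phi(x_k)-\phi(x^*))+\tfrac12\|v_k-x^*\|^2.$$
Lemma 1, (9) and $\operatorname{diam}C\le1$ give
$$\Phi(x^*)\ge\Phi(v_k)+\tfrac12\|v_k-x^*\|^2-2/K.$$
Convexity of $\phi$ gives $\Phi(x^*)\le E_{k-1}+A_k\phi(x^*)$. Thus
$$E_k+\tfrac12\|v_k-v_{k-1}\|^2\le E_{k-1}+2/K.$$
Since $E_0\le1/2$, we obtain
$$E_K+\tfrac12\sum_{k=1}^K\|v_k-v_{k-1}\|^2\le\tfrac52.$$
This proves the error bound. At stage $k$, we have $d_0\le\|v_k-v_{k-1}\|+1/K$, so the numbers $d_0^2$ sum to at most $11$ over all stages. Claim 3 now gives the bound on the number of calls. ∎

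**Theorem 2** (lower bounds). *Let $p,q>0$ and $N\ge1$. Let $C$ be the closed ball of radius $1/2$ about the origin in a Euclidean space $H$ of sufficiently large dimension. For every method with $N$ calls, there is a bifunction satisfying Assumption 1 for which the output $\hat x$ obeys the following bound with probability at least $3/4$.*

*(a) If $r\le2$, then $\operatorname{gap}(\hat x)\ge\frac1{128}(4N+4)^{-r/2}$.*

*(b) If $r>2$, then $\operatorname{gap}(\hat x)\ge c_rN^{-(3r-2)/2}$, where $c_r>0$ depends only on $r$.*

*In (a), the bifunction satisfies (i)–(iii) on all of $H$. The bound in (a) persists if the method receives sections on $H$ and may query anywhere in a prescribed ball, with the dimension depending on its radius.*

*Proof.* We use the notation of Lemma 2.

(a) Put $n=N+1$, $h=1/(2\sqrt n)$ and $\sigma=h/(8n)$. Define
$$f_i(x)=h-2i\sigma-t_i(x),\qquad M_0(x)=\big(\max_i\|x^i\|-h\big)_+,\qquad M_i=\max\{M_{i-1},f_i\}.$$
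Each $M_i$ is convex and $1$-Lipschitz. Put $\nu_i=M_i-M_0$. Since $f_i(x)\le h+\|x^i\|\le2h+M_0(x)$, we have
$$0=\nu_0\le\nu_1\le\dots\le\nu_n\le2h. \tag{10}$$
Let $\pi_i=\nu_i-\nu_{i-1}$ for $i\ge1$, and let $\pi_0=2h-\nu_n$. These weights are nonnegative. Define
$$\begin{aligned}G(x,y)&=\sum_{i=0}^n\pi_i(x)\big(M_i(y)-M_i(x)\big)\\&=2h\big(M_0(y)-M_0(x)\big)+\sum_{i=1}^n\pi_i(x)\big(\nu_i(y)-\nu_i(x)\big),\end{aligned} \tag{11}$$
and take $g=h^{r-2}G/12$.

**Claim 1:** *$G$ satisfies (i) and (ii) on $H$.*

The first line of (11) gives (i). For sequences with $\xi_0=\eta_0=0$, put
$$Q(\xi,\eta)=\sum_{i=1}^n(\xi_i-\xi_{i-1})\eta_i.$$
With $\xi=\nu(x)-\nu(y)$, the second line of (11) gives
$$G(x,y)+G(y,x)=-Q(\xi,\xi)=-\tfrac12\xi_n^2-\tfrac12\sum_{i=1}^n(\xi_i-\xi_{i-1})^2\le0.$$

**Claim 2:** *The defect $D_G$ of $G$ satisfies*
$$|D_G(x,y,z)|\le12\min\{a,h\}\min\{b,h\}. \tag{12}$$

By (11), $D_G=Q(\xi,\eta)$, where $\xi=\nu(x)-\nu(y)$ and $\eta=\nu(z)-\nu(y)$. By (10), both sequences have total variation at most $4h$. Also,
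$$\|\xi\|_\infty\le2\min\{a,h\},\qquad\|\eta\|_\infty\le2\min\{b,h\}.$$
Hence $|D_G|\le8h\min\{b,h\}$. Summation by parts gives
$$Q(\xi,\eta)=\xi_n\eta_n-\sum_{i=1}^n\xi_{i-1}(\eta_i-\eta_{i-1}),$$
so $|D_G|\le12h\min\{a,h\}$. It remains to prove $|D_G|\le6ab$.

At almost every point of $[y,x]$, all the $M_i$ are differentiable along that segment. Let $\alpha_i$ be their derivatives in the direction $x-y$ at such an interior point. If $M_i>M_{i-1}$ there, then $\alpha_i=-t_i(x-y)$. Otherwise $\alpha_i=\alpha_{i-1}$, because the nonnegative function $M_i-M_{i-1}$ has a minimum there.

Thus $\{0,\dots,n\}$ splits into consecutive blocks on which $\alpha$ is constant. The squares of the block values sum to at most
$$\alpha_0^2+\sum_i t_i(x-y)^2\le2a^2.$$
Likewise, at almost every point of $[y,z]$, the derivatives $\gamma_i$ in the direction $z-y$ are constant on blocks, and the squares of their block values sum to at most $2b^2$.

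Since $Q$ is bilinear, $D_G$ is the average, over pairs of points on the two segments, of
$$\sum_{i=1}^n(\alpha_i-\alpha_{i-1})\gamma_i-\gamma_0(\alpha_n-\alpha_0).$$
The last term has absolute value at most $2ab$. Telescope the sum on each block of $\gamma$. It becomes
$$\sum_l\gamma^{(l)}(\alpha_{j_l}-\alpha_{j_{l-1}}),$$
where the $\gamma^{(l)}$ are the block values and $0=j_0\le j_1<j_2<\cdots$. Each block of $\alpha$ enters at most two of the nonzero differences. Their squares therefore sum to at most $8a^2$. By the Cauchy–Schwarz inequality, the sum has absolute value at most $4ab$. This proves (12).

**Claim 3:** *$g$ satisfies (iii) on $H$.*

Put $\bar a=\min\{a/h,1\}$ and $\bar b=\min\{b/h,1\}$. By (12), the defect of $g$ is at most $h^r\bar a\bar b$. This bound is symmetric, so we may suppose $p\le q$. If $p\le1$, it is at most $(h\bar a)^p\le a^p$. If $p>1$, then $r-1=q/p'\le1$, and Young's inequality gives
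$$h^r\bar a\bar b\le(h\bar a)(h\bar b)^{q/p'}\le a^p+b^q.$$

**Claim 4:** *The asserted lower bound holds.*

Suppose $|t_i(x)|\le\sigma$ for all $i>k$. Then $f_i(x)\le f_{k+1}(x)$ for $i\ge k+2$, so $\pi_i(x)=0$ for these indices. Thus $G(x,\cdot)$ coincides with the section constructed from $M_0,\dots,M_{k+1}$ alone. This verifies (4). By Lemma 2, we can choose $e$ so that $|t_n(\hat x)|\le\sigma$ with probability at least $3/4$.

Take $y^i=(h-\sigma)e_i$ for $i<n$, and $y^n=(h/2)e_n$. Then $y\in C$ and $f_n(y)=h/4$. Near $y$, we have $M_0=\dots=M_{n-1}=0$ and $M_n=f_n$. Therefore
$$G'(y;\hat x-y)=\frac h4\big(t_n(y)-t_n(\hat x)\big)\ge\frac h4\Big(\frac h2-\sigma\Big)\ge\frac{3h^2}{32}.$$
Hence $\operatorname{gap}(\hat x)\ge h^r/128$, which proves (a).

(b) We adapt the chain functions of [10, 11], replacing Taylor expansions by convex sections. Put $n=2N$, $h=n^{-3/2}/4$, $\sigma=h/2$ and $t_{n+1}=0$. Define
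$$w_i(x)=t_i(x)-t_{i+1}(x)-2\sigma,\qquad\chi(s,t)=t_+^r-s_+^r-(t_+-s_+)_+^r,$$
$$G(x,y)=\sum_{i=1}^n\chi(w_i(x),w_i(y))-rh^{r-1}\big(t_1(y)-t_1(x)\big).$$
Take $g=G/(r2^{r+1})$.

For $s\le0$, the function $\chi(s,\cdot)$ vanishes. For $s>0$, its derivative $r\big(t_+^{r-1}-(t-s)_+^{r-1}\big)$ is nondecreasing. Also $\chi(s,s)=0$ and $\chi(s,t)+\chi(t,s)\le0$. Thus (i) and (ii) hold.

Put $U_i=w_i(y)_+-w_i(x)_+$ and $V_i=w_i(z)_+-w_i(y)_+$. Then $\|U\|_2\le2a$, $\|V\|_2\le2b$ and
$$D_G=\sum_i\big[(U_i)_+^r+(V_i)_+^r-(U_i+V_i)_+^r\big].$$
A summand is nonpositive unless $U_i$ and $V_i$ have opposite signs. In that case, the mean value theorem bounds it by $r(|U_i|^{r-1}|V_i|+|U_i||V_i|^{r-1})$. Hence
$$D_G\le r2^r(a^{r-1}b+ab^{r-1}).$$
The identity
$$\frac q{p'}-\frac p{q'}=(q-p)\Big(1-\frac1p-\frac1q\Big) \tag{13}$$
shows that $r-1=\max\{q/p',p/q'\}$ in the present case. Since $a,b\le1$, Young's inequality bounds both $a^{r-1}b$ and $ab^{r-1}$ by $a^p+b^q$. So $g$ satisfies (iii).

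If $|t_i(x)|\le\sigma$ for all $i>k$, then $w_i(x)\le0$ for $i>k$, and the corresponding terms of $G(x,\cdot)$ vanish. This verifies (4). By Lemma 2, we can choose $e$ so that, with probability at least $3/4$, we have $w_i(\hat x)\le0$ for all $i>N$.

Choose $y$, with each $y^i$ parallel to $e_i$, such that $w_i(y)=h$ for $i\le N$ and $w_i(y)=h/2$ for $i>N$. Then $0\le t_i(y)\le2nh$, so $\|y\|\le1/2$. Using $t_1=\sum_i(w_i+2\sigma)$, we find
$$G'(y;\hat x-y)=r\sum_{i=1}^n\big(w_i(y)^{r-1}-h^{r-1}\big)\big(w_i(\hat x)-w_i(y)\big)\ge\frac{rNh^r}4.$$
Thus $\operatorname{gap}(\hat x)\ge2^{-r-3}Nh^r=c_rN^{1-3r/2}$. ∎

Let $\mathcal N(\varepsilon)$ be the least $N$ with the following property. For every $H$ and $C$ as in Assumption 1, some method with $N$ calls reaches gap at most $\varepsilon$, with probability at least $1/2$, on every $g$ satisfying Assumption 1. Theorems 1 and 2 give the following classification.

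**Corollary 1.** *For sufficiently small $\varepsilon$, with positive constants $c_1,c_2$ depending only on $p,q$,*
$$c_1\varepsilon^{-2/r}\le\mathcal N(\varepsilon)\le c_2\varepsilon^{-2/r}\qquad\text{if }\tfrac1p+\tfrac1q\ge1,$$
$$c_1\varepsilon^{-2/(3r-2)}\le\mathcal N(\varepsilon)\le c_2\varepsilon^{-2/(3r-2)}\log\log\tfrac1\varepsilon\qquad\text{if }\tfrac1p+\tfrac1q<1.$$

**Remark 1.** Lemma 3 cannot hold with an exponent $s>r$ and a constant depending only on $p,q$. Otherwise, Theorem 1 for type $(s,s)$ would contradict Theorem 2 for type $(p,q)$.

**Remark 2.** An iteration of Algorithm 3 in [1], with $T$ equal to the identity, uses two sections. Theorem 2(a) therefore applies to it for all inertial and relaxation parameters, provided its query points stay in a prescribed ball and its output is taken in $C$.

## 4. Application to Variational Inequality Problems

Let $B:H\to H$ be monotone, and let $f:H\to\mathbb R$ be convex and continuous. The mixed variational inequality corresponds to
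$$g(x,y)=\langle Bx,y-x\rangle+f(y)-f(x). \tag{14}$$
This form includes both applications in [1]: variational inequalities and image restoration. As in [1, Assumption 1], we now impose the Lipschitz-type condition on the whole space.

**Corollary 2.** *Let $0<p<q$, $q>1$ and $1/p+1/q>1$. Consider bifunctions satisfying (i)–(iii) on $H$, and feasible sets of diameter at most $1$. Put $r_0=1+p/q'$. Then $r<r_0<2$. For bifunctions of the form (14), gap $\varepsilon$ is reached with $O(\varepsilon^{-2/r_0})$ calls. For general bifunctions, the worst case requires order $\varepsilon^{-2/r}$ calls.*

*Proof.* The assumptions give $p/q'<1$. The inequality $r<r_0$ is immediate for $p\le1$, and follows from (13) for $p>1$.

For (14), the defect is $D(x,y,z)=\langle Bx-By,z-y\rangle$. Maximizing $D-\|z-y\|^q$ over $z\in H$ shows that (iii) is equivalent to
$$(q-1)q^{-q'}\|Bx-By\|^{q'}\le\|x-y\|^p.$$
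Hence $D\le Ld^{r_0}$, with $L$ depending only on $q$. Estimate (6), with $r_0$ in place of $r$, gives the upper bound. Theorem 2(a) gives the lower bound. ∎

For the exponents $(1,2)$ printed in [1], we have $r=1$ and $r_0=3/2$. The two bounds are then $\varepsilon^{-2}$ for general problems and $\varepsilon^{-4/3}$ for (14). Under the same assumptions, general equilibrium problems are strictly harder than mixed variational inequalities.

## 5. Examples

**Example 1.** Table 1 lists some cases of Corollary 1. Its last two upper bounds carry the additional $\log\log$ factor.

*Table 1: Number of calls under Assumption 1.*

| $(p,q)$ | $r$ | Direct application of [6] | Corollary 1 |
|---|---|---|---|
| $(1,2)$ | $1$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $(3/2,2)$ | $5/3$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-6/5}$ |
| $(3/2,3)$ | $2$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-1}$ |
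| $(2,2)$ | $2$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| $(3/2,4)$ | $7/3$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-2/5}$ |
| $(2,3)$ | $5/2$ | $\varepsilon^{-1}$ | $\varepsilon^{-4/11}$ |

**Example 2.** Monotonicity cannot be replaced by pseudomonotonicity in Lemma 3. On $C=[-1/2,1/2]$, put
$$\zeta(x,y)=\min\{(y-x)_+^2,y^2\},\qquad g(x,y)=y^2-x^2+2(y-x)+2(y-x)_+-\zeta(x,y).$$
The sections are convex, because $y^2-\zeta(x,y)=\max\{y^2-(y-x)_+^2,0\}$. The value $g(x,y)$ has the sign of $y-x$, so $g$ is pseudomonotone. Its defect is
$$D=2\big[(z-x)_+-(y-x)_+-(z-y)_+\big]+\zeta(x,y)+\zeta(y,z)-\zeta(x,z).$$
If $x\le y$, the bracket is nonpositive and $\zeta(y,z)\le\zeta(x,z)$. Hence $D\le|x-y|^2$.

If $x>y$, then $\zeta(x,y)=0$ and
$$\zeta(y,z)-\zeta(x,z)\le2\big[(z-y)_+-(z-x)_+\big].$$
Hence $D\le0$.

Thus $g$ is of type $(2,q)$ for every $q$. However, $D(-2h,-h,0)=h^2$ for $0<h\le1/4$, so no bound $D\le Ld^s$ holds with $s>2$.

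## 6. Conclusion

For monotone bifunctions with convex lower semicontinuous sections on bounded closed convex sets, the two exponents in (2) affect the worst-case rate only through the number $r$ in (3). When $1/p+1/q\ge1$, the extragradient method is optimal in high dimension among methods that use sections. When $1/p+1/q<1$, a convex potential exists and a faster rate is attainable.

Our bounds count oracle calls and not the cost of solving subproblems. We have not determined whether the $\log\log$ factor for $r>2$ is necessary, nor the optimal rates for pseudomonotone bifunctions of type $(p,q)$.
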